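# The price of adaptation for maximum likelihood with an l¹ penalty

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate a bounded log-density in a Besov ball $B^s_{p\infty}$, $s>1/p$, by maximum likelihood with a deterministic $l^1$ penalty, in a wavelet space of dimension about $n/\log n$. Penalizing the wavelet coefficients gives the rate $(\log n/n)^{2s/(2s+1)}$. We determine how much of this logarithm other $l^1$ penalties can remove. Let $D=n^{1/(2s+1)}$, and allow $M\ge D$ atoms, arbitrary positive weights and $q$ linear constraints on the coefficients. If the estimator is polynomially faster than $D/n$ at the uniform density, its maximal risk is at least of order $(\Lambda/n)^{2s/(2s+1)}$, where
$$\Lambda=1+\frac{T}{\log(2+TM/D)},\qquad T=\log_+\frac{D}{q+1}.$$
This order is attained when $p\ge2$. We also construct $l^1$ penalties that adapt with no logarithmic loss, for all $p\ge1$ and all $s>1/p$ below a prescribed bound.

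*Key words:* Density estimation, Penalized maximum likelihood, Adaptation, Lower bounds, Redundant dictionaries

## 1 Introduction and Notations

Let $X_1,\dots,X_n$ be independent observations on $[0,1]$, with empirical measure $P_n$ and density
$$f_{\gamma_0}=e^{\gamma_0-b(\gamma_0)},\qquad b(\gamma)=\log\int_0^1e^\gamma .$$
Estimating it by penalized likelihood goes back to Good and Gaskins [11]. Following work on regression [19], Loubes [18] proposed to maximize
$$P_n\gamma-b(\gamma)-\kappa\sqrt{\frac{\log n}{n}}\sum_{j<j_1}\sum_k|\beta_{jk}| \tag{1}$$
over uniformly bounded wavelet sums $\gamma=\sum\beta_{jk}\psi_{jk}$. The rate given in [18] for the squared $L^2$ error is $(\log n/n)^{2s/(2s+1)}$ on $B^s_{p\infty}$, $s>1/p$. One convex program, with no data-driven tuning, thus adapts to $s$ up to a logarithm. We ask whether this logarithm comes from the $l^1$ norm or from the system to which the norm is applied.

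Other methods are known to avoid it. Term-by-term thresholding loses a logarithm [8], but model selection [5] does not, and neither does block thresholding when $p\ge2$ [6], [12]. Convex penalties that pool coefficients include Besov norms [13], the sorted $l^1$ norm [21] and, for log-densities, the group penalty of Klopp and Noskov [16]. The usual guarantees for $l^1$ methods over general dictionaries, such as [4], retain a logarithm.

The closest lower bound is due to Cai [7]. In the Gaussian sequence model, he shows that rules treating each coefficient separately must pay a logarithm to adapt. An $l^1$-penalized estimator over a non-orthogonal dictionary is not such a rule, and we shall see that it can escape the logarithm. Bellec [2] bounds the risk of the Lasso from below by quantities attached to a given design. Our lower bound holds for all dictionaries of a given size, with no condition on their correlations or weights. It also covers both the synthesis and the analysis form of the penalty [9], which coincide in (1). We know of no earlier result giving the cost of adaptation as a function of the size of the penalty.

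We write $\|\cdot\|$ for the $L^2$ norm and for the Euclidean norm, $\#S$ for the cardinality of $S$, and $\log_+=\max(\log,0)$. For a vector $z$, the numbers $z_1^*\ge z_2^*\ge\cdots$ are the absolute values of its entries in decreasing order.

Section 2 states the theorems. Section 3 contains the lemmas and the construction, and all proofs are in Section 4.

## 2 Main results

Let $(\psi_{jk})$, $j\ge0$, $0\le k<2^j$, be periodized orthonormal wavelets whose scaling function and mother wavelet are compactly supported and $C^1$. Define $N=2^{j_1}$ by $N\le n/\log n<2N$. Fix $C_0,R>0$ and set
$$V=\mathrm{span}\{\psi_{jk}:j<j_1\},\qquad \Gamma=\{\gamma\in V:\|\gamma\|_\infty\le C_0\}.$$
We centre log-densities with respect to Lebesgue measure, whereas [18] centres them with respect to the law of the data. For $1\le p\le\infty$ and $s>1/p$, let
$$\mathcal B^s_p=\Big\{\gamma=\sum_{j,k}\beta_{jk}\psi_{jk}:\ \|\beta_{j\cdot}\|_p\le R2^{-j(s+1/2-1/p)}\ \text{for all } j,\quad\|\gamma\|_\infty\le C_0/2\Big\}.$$
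When $s$ is below the regularity of the wavelet, the first condition defines a ball of the periodic space $B^s_{p\infty}$.

An *$l^1$ penalty of size $(M,q)$* is given by atoms $\phi_1,\dots,\phi_M\in V$ and a subspace $H\subset\mathbb R^M$ of codimension at most $q$. These may depend on $n$ but not on the data, and atoms may be zero. With $\min\emptyset=+\infty$, put
$$J(\gamma)=\min\Big\{\|\alpha\|_1:\ \alpha\in H,\ \sum_m\alpha_m\phi_m=\gamma\Big\},$$
$$\hat\gamma=\arg\max_{\gamma\in\Gamma}\Big(P_n\gamma-b(\gamma)-n^{-1/2}J(\gamma)\Big). \tag{2}$$
The maximizer exists and is unique, by compactness and strict concavity. Positive weights and the smoothing parameter are absorbed in the lengths of the atoms.

The case $q=0$ is the Lasso over a dictionary. An analysis penalty $\sum_{m\le M}|\langle\gamma,\chi_m\rangle|$, on a subspace of $V$ of dimension $M-q$ spanned by the $\chi_m$, has size $(M,q)$. To see this, take for $H$ the range of $\gamma\mapsto(\langle\gamma,\chi_m\rangle)_m$ and for atoms the dual frame.

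The maximal risk is
$$\mathcal R_{s,p}(J)=\sup_{\gamma_0\in\mathcal B^s_p}\mathbf E_{\gamma_0}\|\hat\gamma-\gamma_0\|^2 .$$
Constants $c,C$ depend only on the wavelet, on $C_0,R,s,p$, and on the fixed parameters $\eta,a,\kappa$ below. All statements hold for $n$ above a threshold depending on the same quantities.

**Theorem 1** *Let $1\le p\le\infty$, $s>1/p$ and $0<\eta<1/(2s+1)$. Put $D=n^{1/(2s+1)}$. For integers $M\ge D$ and $q\ge0$, put*
$$T=\log_+\frac D{q+1},\qquad \Lambda=1+\frac{T}{\log(2+TM/D)}.$$

*(i) Every $l^1$ penalty of size $(M,q)$ whose risk at the uniform density satisfies*
$$\mathbf E_0\|\hat\gamma\|^2\le n^{-\eta}\,n^{-\frac{2s}{2s+1}} \tag{3}$$
*has $\mathcal R_{s,p}(J)\ge c\,(\Lambda/n)^{2s/(2s+1)}$.*

*(ii) If $p\ge2$, some $l^1$ penalty of size $(M,q)$ satisfies (3) and has $\mathcal R_{s,p}(J)\le C\,(\Lambda/n)^{2s/(2s+1)}$.*

Condition (3) is a weak form of adaptivity. Since $0$ belongs to every ball, it holds for some $\eta$ as soon as the estimator is minimax up to logarithms for one smoothness larger than $s$.

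For $q=0$, the factor $\Lambda$ has order $\log n/\log\log n$ whenever $M/D$ is at most a power of $\log n$. It stays bounded only if $M\ge Dn^c$ for some $c>0$. For $M$ of order $D$, it stays bounded only if $q\ge cD$.

The next theorem gives penalties that serve a whole range of $(s,p)$ at once.

**Theorem 2** *Fix $0<a<1$. Let $1\le L\le T\le\log n$ and $n^a\le2^{j_2}\le N$. There is an $l^1$ penalty $J$, independent of $s,p,R$, with at most $5e^{2L}2^{j_2}$ atoms and fewer than $e^{-T}2^{j_2}$ constraints, such that $\mathbf E_0\|\hat\gamma\|^2\le Cn^{a-1}\log n$ and*
$$\mathcal R_{s,p}(J)\le C\Big(\frac{T}{Ln}\Big)^{\frac{2s}{2s+1}}+C2^{-2s'j_2},\qquad s'=s-\Big(\frac1p-\frac12\Big)_+,$$
*for all $1\le p\le\infty$ and $s>1/p$ with $1/(2s+1)>a$. If $j_2=j_1$, the second term may be dropped.*

Theorem 1 counts all the atoms, so it gives only the minimax bound for a dictionary as large as the one in (1). If we keep the tuning of (1), we can measure redundancy differently. Say that unit vectors $u_m\in V$ have *redundancy at most $r$* if
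$$\sum_m\langle h,u_m\rangle^2\le r\|h\|^2\qquad\text{for all }h\in V.$$
A union of $r$ orthonormal bases is an example.

**Theorem 3** *Fix $0<a<1$. There is $\kappa_0$, depending only on $a$, $C_0$ and the wavelet, with the following property. Fix $\kappa\ge\kappa_0$, let $1\le r\le n$, and consider the penalties with $q=0$ and $\phi_m=u_m/(\kappa\sqrt{\log n})$, where $(u_m)$ has redundancy at most $r$. Each of them satisfies*
$$\mathcal R_{s,p}(J)\ge c\Big(\frac{\log n}{n\log(1+r)}\Big)^{\frac{2s}{2s+1}}$$
*for all $1\le p\le\infty$ and $s>1/p$. One of them attains this order simultaneously for all such $(s,p)$ with $1/(2s+1)>a$.*

**Remark 4** With $r=1$, Theorem 3 shows that the logarithm in the risk of (1) is really present when $\kappa$ is large, and that no other orthonormal basis of $V$ removes it. For any fixed $0<\epsilon<1$, each of the following changes does remove it.

1. Keep the tuning of (1), and use the explicit dictionary of Section 3 with redundancy $n^\epsilon$.
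2. Lower the weight in (1) to a multiple of $n^{-1/2}$, and add the absolute values of at most $\epsilon N$ further linear functionals. This is the construction of Theorem 2 with $L=1$ and $T=1+\log(1/\epsilon)$.

**Remark 5** The lower bounds concern deterministic penalties with atoms in $V$. They do not apply to weights chosen from the data. For $p<2$, Theorem 3 is sharp, but we do not claim that Theorem 1 is.

## 3 Technical Lemmas

Let $\varphi_k$ be the scaling functions of level $j_1$, and let $Q$ range over the $N$ dyadic intervals of length $1/N$. The supports of the $\varphi_k$ have bounded overlap, so every $h\in V$ satisfies
$$\|h\|_\infty\le C\sqrt N\max_k|\langle h,\varphi_k\rangle|,\qquad \sum_Q\sup_Qh^2\le CN\|h\|^2,\qquad\|h'\|\le CN\|h\|. \tag{4}$$

Suppose that $\gamma,\tilde\gamma$ have integral zero and are bounded by $C_0$. The second derivative of $b$ along the segment joining them is a variance under a density lying between $e^{-2C_0}$ and $e^{2C_0}$. Hence, as in [1],
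$$\mathrm{KL}(\gamma,\tilde\gamma):=b(\tilde\gamma)-b(\gamma)-\int(\tilde\gamma-\gamma)f_\gamma\asymp\|\tilde\gamma-\gamma\|^2,\qquad b(\gamma)\asymp\|\gamma\|^2. \tag{5}$$

Define the noise $\xi\in V$ by
$$\langle\xi,h\rangle=\sqrt n\Big(P_nh-\int hf_{\gamma_0}\Big),\qquad h\in V.$$
Let $G$ be a standard Gaussian vector of $V$. We write $\Pi_U$ for the orthogonal projection onto a subspace $U$, and $\Pi_j$ for the projection onto level $j$. The first two lemmas compare $\xi$ with $G$. Their constants depend only on $C_0$ and the wavelet.

**Lemma 6** *Let $\|\gamma_0\|_\infty\le C_0$. If $F:V\to[0,\infty)$ is convex and 1-Lipschitz with $F(0)=0$, then $\mathbf EF(\xi)\le\mathbf EF(C_1G)+n^{-4}$. For every finite nonempty set $\mathcal U$ of unit vectors of $V$,*
$$\mathbf P\Big(\max_{u\in\mathcal U}\langle\xi,u\rangle>C_2\sqrt{\log(n\,\#\mathcal U)}\Big)\le2n^{-4}. \tag{6}$$

**Lemma 7** *There are $c_1,c_2\in(0,1)$ such that, for every subspace $U\subset V$ and every even, convex, 1-Lipschitz function $F$ on $U$,*
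$$\mathbf E_0F(\Pi_U\xi)\ge\mathbf EF(c_1\Pi_UG)-Cn^{-c_2}\sqrt{\dim U}.$$

For a finite family $v=(v_m)$ in $V$, define
$$\mathcal P(v)=\{z\in V:|\langle z,v_m\rangle|\le1\text{ for all }m\}.$$
The use of Šidák's inequality to show that such a set is large follows Gluskin [10].

**Lemma 8** *If $\|v_m\|\le1$ for all $m$, then*
$$\mathbf E\,\mathrm{dist}^2(G,\mathcal P(v))\le4\sum_{m:\,v_m\ne0}e^{-1/(2\|v_m\|^2)}.$$

The next lemma is the main step of the lower bound. It says that adaptivity forces all the atoms to be short, after a subspace of small dimension has been projected out.

**Lemma 9** *There are constants $a_0\in(0,1/2)$, $x_0$ and $C_3$ with the following property. Suppose that (3) holds, $x_0\le x\le n^{a_0}$, $M\le xD$ and $q\le D/x^2$. Then some subspace $U\subset V$ satisfies*
$$\dim U\le\frac{2D}x,\qquad\max_m\mathrm{dist}(\phi_m,U)\le\frac{C_3}{\sqrt{\log x}}.$$

Short atoms make $\mathcal P(\phi)$ large. The estimator then shrinks towards zero signals that are well above the noise level.

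**Lemma 10** *Let $1\le A^2\le\log n$, and let $d=2^j$ be the largest power of two with $An^{-1/2}\le Rd^{-s-1/2}$. There is $c_3>0$ such that the condition*
$$\mathbf E\,\mathrm{dist}(3A\Pi_jG,\mathcal P(\phi))+\sup_{\gamma_0\in\mathcal B^s_p}\mathbf E_{\gamma_0}\mathrm{dist}(2\xi,\mathcal P(\phi))\le c_3A\sqrt d \tag{7}$$
*implies $\mathcal R_{s,p}(J)\ge c(A^2/n)^{2s/(2s+1)}$. For $A=1$, this conclusion holds without (7).*

The construction has two ingredients. The first is a signed expander matrix. The second inequality below is a form of the estimate of Berinde, Gilbert, Indyk, Karloff and Strauss [3]. The underlying idea, that a subspace of $l^1$ of proportional dimension can carry a very different norm, is due to Kashin [15] and to Johnson and Schechtman [14].

**Lemma 11** *Let $d$ and $\Delta$ be powers of two with $128\le\Delta\le d^{1/7}$. There is a $(d/\Delta)\times d$ matrix $B_\Delta$ such that, for all $\theta\in\mathbb R^d$,*
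$$\|B_\Delta\theta\|_1\le\min\Big(\|\theta\|_1,\sqrt{8d/\Delta}\,\|\theta\|\Big),\qquad \sum_{m\le d/\Delta^7}\theta_m^*\le\|B_\Delta\theta\|_1+\frac{12}\Delta\|\theta\|_1 .$$

The second ingredient pools neighbouring wavelets, in the spirit of block thresholding [6], [12]. Fix $1\le L\le T\le\log n$, and identify level $j$ with $\mathbb R^d$, $d=2^j$. Call a nonempty set $S=\{k_1<\dots<k_m\}\subset\{0,\dots,d-1\}$ *short* if
$$\ell(S):=\sum_{i=2}^m\log\big(e(k_i-k_{i-1})\big)<L .$$
Let $\mathcal D_j$ be the set of all unit vectors $(\#S)^{-1/2}\sum_{k\in S}\pm\psi_{jk}$ with $S$ short. Let $J_j^0(\theta)$ be the least $l^1$ norm of a representation of $\theta$ in $\mathcal D_j$. Define
$$J_j(\theta)=\kappa\Big(\sqrt T\,J^0_j(\theta)+\sum_\Delta\|B_\Delta\theta\|_1\Big), \tag{8}$$
where $\Delta$ runs over the powers of two in $[128e^T,d^{1/7}]$. For $L=1$, only singletons are short, so $J_j^0=\|\cdot\|_1$. For $T=\log n$, the sum over $\Delta$ is empty.

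**Lemma 12** *Put $A_j^2=T/L+\log n/\log(ed)$.*

*(i) $J_j$ is an $l^1$ penalty with at most $5e^{2L}d$ atoms and fewer than $e^{-T}d$ constraints. The set $\mathcal D_j$ has redundancy at most $8e^{2L}$.*

*(ii) For $\theta,\delta\in\mathbb R^d$ and $0<u\le1$,*
$$\tfrac14J_j(\delta)+J_j(\theta)-J_j(\theta+\delta)\le CA_j\Big(\log(e/u)\,\|\theta\|_1+u^{1/4}\sqrt d\,\|\delta\|\Big).$$
*In particular, taking $\theta=-\delta$ and $u=1$ gives $J_j(\delta)\le CA_j\sqrt d\,\|\delta\|$.*

*(iii) Let $d\ge n^a$ and $\|\gamma_0\|_\infty\le C_0$, and let $\kappa$ exceed a constant depending only on $a$, $C_0$ and the wavelet. With probability at least $1-n^{-2}$, we have $\langle\xi,\theta\rangle\le\frac14J_j(\theta)$ for all $\theta$ in level $j$.*

## 4 Appendix

Write $Z\preceq Z'$ if $\mathbf EF(Z)\le\mathbf EF(Z')$ for every convex Lipschitz function $F$. We use the following standard consequences of Jensen's inequality (see [17], Chapter 4).

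- The order is preserved by linear maps and by independent sums, and conditional expectation decreases a variable.
- Centred Gaussian vectors are ordered as their covariances are.
- Symmetric real variables are ordered if their absolute values are stochastically ordered.
- A random sign $\varepsilon$ satisfies $\varepsilon\preceq\sqrt{\pi/2}\,g$, where $g$ is standard normal.

**Proof of Lemma 6:**

Let $Y_i\in V$ represent evaluation at $X_i$. By (4), $\|Y_i\|\le C\sqrt N$. Symmetrization gives
$$\xi\preceq2n^{-1/2}\sum_i\varepsilon_iY_i\preceq\sqrt{2\pi/n}\sum_ig_iY_i .$$
Given the sample, the last vector is Gaussian, with variance $2\pi P_nh^2$ in the direction $h$.

Since $n/N\ge\log n$, Chernoff's bound shows that every interval $Q$ contains at most $Cn/N$ observations, outside an event of probability at most $n^{-5}$. In that case (4) gives $2\pi P_nh^2\le C_1^2\|h\|^2$ on $V$. On the exceptional event, the conditional expectation of $F$ is at most $C\sqrt N$. This proves the first claim.

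For (6), take $F(z)=(\max_u\langle z,u\rangle-y)_+$ with $y=C_1\sqrt{10\log(n\,\#\mathcal U)}$. Then $\mathbf EF(C_1G)\le n^{-4}$, and Markov's inequality bounds $\mathbf P(F(\xi)\ge1)$. ∎

**Proof of Lemma 7:**

Under the uniform law the $Y_i$ are centred. Let $(Y_i')$ be an independent copy. Then $\sum\varepsilon_iY_i\preceq\sum\varepsilon_i(Y_i-Y_i')$, and the latter has the law of $\sum Y_i-\sum Y_i'$. As $F$ is even and convex,
$$\mathbf EF(\Pi_U\xi)\ge\mathbf EF\Big(\frac1{2\sqrt n}\sum_i\varepsilon_i\Pi_UY_i\Big).$$

Divide $[0,1]$ into $\nu N$ equal intervals $I$, where $\nu$ is a fixed integer chosen below. Let $n_I$ be the number of observations in $I$, and $S_I$ the sum of their signs. Put
$$\mu=\frac n{\nu N}\ge\frac{\log n}\nu,\qquad e_I=\sqrt{\nu N}\,\Pi_U1_I .$$
Conditioning on the signs and on the interval containing each observation bounds the last expectation from below by $\mathbf EF(\frac12\sum_I\mu^{-1/2}S_Ie_I)$.

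A sum $S$ of $m$ random signs satisfies the standard binomial estimate $\mathbf P(|S|\ge y)\ge ce^{-Cy^2/m}$ for $0\le y\le m$. Let $\zeta=c'g1\{|g|\le\sqrt\mu\}$, with $c'$ small. For $m\ge\mu/2$ and all $y>0$, it follows that
$$c\,\mathbf P(|\zeta|\ge y)\le\mathbf P(|S|\ge y\sqrt\mu).$$
The product of $\zeta$ with an independent Bernoulli variable of mean $c$ is therefore $\preceq S/\sqrt\mu$. Hence $c\zeta\preceq S/\sqrt\mu$. For $m<\mu/2$ we use $0\preceq S$.

The $S_I$ are independent given the counts. So, for some constant $c_1\in(0,1)$,
$$\mathbf EF(\Pi_U\xi)\ge\mathbf EF\Big(2c_1\sum_Ig_I1\{|g_I|\le\sqrt\mu,\ n_I\ge\mu/2\}\,e_I\Big).$$

We have $\mathbf P(n_I<\mu/2)\le e^{-\mu/8}$ and $\sum_I\|e_I\|^2\le\dim U$. Removing the indicators thus changes the argument of $F$ by a vector with second moment at most $Ce^{-\mu/8}\dim U$, the cross terms vanishing by symmetry. This gives the error term, with $c_2=1/(16\nu)$.

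Finally, $\sum g_Ie_I$ has variance $\|\bar h\|^2$ in a direction $h\in U$, where $\bar h$ is obtained by averaging $h$ on each $I$. By (4), $\|h-\bar h\|\le\|h'\|/(\nu N)\le\|h\|/2$ if $\nu$ is large. Hence $\Pi_UG\preceq2\sum g_Ie_I$. ∎

**Proof of Lemma 8:**

Šidák's inequality [20] states that the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Therefore
$$\mathbf P(G\in\mathcal P(v))\ge\prod_m\big(1-e^{-1/(2\|v_m\|^2)}\big)\ge\exp\Big(-2\sum_me^{-1/(2\|v_m\|^2)}\Big).$$
Talagrand's inequality [22] states that the squared quadratic Wasserstein distance from a law to the standard Gaussian law is at most twice its relative entropy. Applied to the law of $G$ conditioned on $\mathcal P(v)$, it gives
$$\mathbf E\,\mathrm{dist}^2(G,\mathcal P(v))\le-2\log\mathbf P(G\in\mathcal P(v)).\qquad∎$$

**Proof of Lemma 9:**

Take
$$a_0=\tfrac17\min\Big(\frac\eta2,\ c_2,\ \frac1{2s+1}\Big),\qquad C_3=\frac{32}{c_1},\qquad K=\lceil D/x\rceil\le\frac{2D}x .$$
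If the span of the atoms has dimension at most $K$, take it for $U$. Otherwise, renumber the atoms so that $\phi_1,\dots,\phi_K$ have the largest Gram determinant among all choices of $K$ atoms. Let $U$ be their span and $\Sigma$ their Gram matrix. Put $\Phi\alpha=\sum_{i\le K}\alpha_i\phi_i$ and $\rho=\max_m\mathrm{dist}(\phi_m,U)$.

Exchanging a chosen atom for another atom cannot increase the determinant. So each chosen atom is at distance at least $\rho$ from the span of the other chosen atoms. Equivalently,
$$(\Sigma^{-1})_{ii}\le\rho^{-2},\qquad i\le K. \tag{9}$$
We assume $\rho>C_3/\sqrt{\log x}$ and derive a contradiction.

*Step 1: a function whose correlation with the noise exceeds its penalty.* The space $H'=\{\alpha\in\mathbb R^K:(\alpha,0)\in H\}$ has codimension at most $q\le K/x$, and $J(\Phi\alpha)\le\|\alpha\|_1$ on $H'$. Diagonalize the quadratic form $\|\Phi\alpha\|^2$ on $H'$. This gives $H'=H_0\oplus H_1$, with $\|\Phi\alpha\|\le x\|\alpha\|$ on $H_0$ and $\|\Phi\alpha\|\ge x\|\alpha\|$ on $H_1$.

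We construct a random function $h=\sum_i\zeta_iw_i$ with at most $K$ terms. The $\zeta_i$ will be independent symmetric functions of $G$, bounded by 1. The $w_i\in U$ will be deterministic, with $\sum_i\langle w_i,u\rangle^2\le x^2\|u\|^2$ for all $u$. The goal is
$$\mathbf E\big[c_1\langle G,h\rangle-J(h)\big]\ge\frac{c_1K}{2x}. \tag{10}$$

Suppose first that $m=\dim H_1\ge K/x$. Let $(w_i)$ be an orthonormal basis of $\Phi H_1$, and let $\zeta_i=\mathrm{sign}\langle G,w_i\rangle$. Then
$$\mathbf E\langle G,h\rangle=m\sqrt{2/\pi},\qquad J(h)\le\sqrt{Km}/x\le m/\sqrt x .$$
So (10) holds if $x_0$ is large.

Suppose now that $\dim H_1<K/x$. The orthogonal projection $\Pi$ of $\mathbb R^K$ onto $H_0$ then has corank at most $2K/x\le K/2$. The vector $g=\Sigma^{-1/2}(\langle G,\phi_i\rangle)_{i\le K}$ is standard Gaussian. Choose $t$ with $\mathbf P(|g_1|>t)=1/x$, so that $t\ge\sqrt{\log x}$ for large $x$. Put
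$$\zeta_i=\mathrm{sign}(g_i)1\{|g_i|>t\},\qquad h=\Phi\Pi\zeta .$$
The operator $\Phi\Pi$ has norm at most $x$, as required. Moreover
$$\mathbf EJ(h)\le\mathbf E\|\zeta\|_1+\sqrt K\,\big(\mathbf E\|\zeta-\Pi\zeta\|^2\big)^{1/2}\le\frac Kx+\frac{\sqrt2K}x\le\frac{3K}x .$$

By (9), at most $K/4$ eigenvalues of $\Sigma$ are smaller than $\rho^2/4$. The trace of $\Sigma^{1/2}\Pi$ is at least the sum of the $\mathrm{rank}\,\Pi$ smallest eigenvalues of $\Sigma^{1/2}$, hence at least $K\rho/8$. Therefore
$$c_1\mathbf E\langle G,h\rangle=c_1\,\mathrm{tr}(\Sigma^{1/2}\Pi)\;\mathbf E\big[|g_1|1\{|g_1|>t\}\big]\ge\frac{c_1K\rho t}{8x}\ge\frac{4K}x .$$
This proves (10) in the second case.

*Step 2: the sup-norm constraint.* We always have $\|h\|\le x\sqrt K$. Hoeffding's inequality for each $\langle h,\varphi_k\rangle$, together with (4), gives
$$\|h\|_\infty\le Cx\sqrt{N\log n}\le Cx\sqrt n$$
outside an event of probability at most $n^{-6}$. Replace $h$ by $0$ on that event. By Cauchy–Schwarz, this lowers the left side of (10) by at most $xKn^{-3}$, so it remains at least $c_1K/(4x)$.

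*Step 3: contradiction with (3).* By (5), $b(\gamma)\le C_4\|\gamma\|^2$ on $\Gamma$. For $z\in U$, define
$$F(z)=\sup\Big\{\langle z,w\rangle-J(w)-C_4\|w\|^2:\ w\in U,\ \|w\|\le\sqrt K,\ \|w\|_\infty\le C_0\sqrt n\Big\}.$$
This function is even, convex and $\sqrt K$-Lipschitz. If $x_0$ is large, $w=x^{-4}h$ is admissible, and so
$$\mathbf EF(c_1\Pi_UG)\ge\tfrac14c_1Kx^{-5}-C_4Kx^{-6}\ge cDx^{-6}. \tag{11}$$

On the other hand, compare $\hat\gamma$ with $w/\sqrt n$ in (2). Since $b$ and $J$ are nonnegative, under the uniform law we obtain
$$F(\Pi_U\xi)\le nP_n\hat\gamma=\sqrt n\,\langle\xi,\hat\gamma\rangle .$$
The estimator lies in the span of the atoms, and the projection of $\xi$ onto that span has second moment at most $M$. Condition (3) and Cauchy–Schwarz then give
$$\mathbf E_0F(\Pi_U\xi)\le\sqrt{n^{-\eta}DM}\le Dx^{-13/2}.$$
By Lemma 7,
$$\mathbf EF(c_1\Pi_UG)\le Dx^{-13/2}+Cn^{-c_2}K\le CDx^{-13/2}.$$
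This contradicts (11) if $x_0$ is large. ∎

**Proof of Lemma 10:**

We have $d\asymp(n/A^2)^{1/(2s+1)}$, so $j<j_1$. For $\sigma\in\{-1,1\}^d$, put
$$\gamma_\sigma=An^{-1/2}\sum_k\sigma_k\psi_{jk}.$$
Then $\|\gamma_\sigma\|_\infty\le Cd^{-s}\to0$, so $\gamma_\sigma\in\mathcal B^s_p$. Also $\|\gamma_\sigma\|^2=A^2d/n\asymp(A^2/n)^{2s/(2s+1)}$.

If $A=1$, then by (5) the laws of the sample at neighbouring vertices $\sigma$ have bounded Kullback–Leibler divergence. Assouad's lemma ([23], Theorem 2.12) gives the last claim.

For the first claim, let $Y\in V$ represent $h\mapsto\sqrt nP_nh$. Every $z\in\mathcal P(\phi)$ satisfies $\langle z,\gamma\rangle\le J(\gamma)$. Comparing $\hat\gamma$ with $0$ in (2) gives
$$c\|\hat\gamma\|^2\le b(\hat\gamma)\le n^{-1/2}\big(\langle Y,\hat\gamma\rangle-J(\hat\gamma)\big)\le n^{-1/2}\|\hat\gamma\|\,\mathrm{dist}(Y,\mathcal P(\phi)).$$

We have $\|f_{\gamma_\sigma}-1-\gamma_\sigma\|\le C\|\gamma_\sigma\|_\infty\|\gamma_\sigma\|$. Under $\gamma_\sigma$, the vector $Y$ is therefore within $o(A\sqrt d)$ of $\sqrt n\gamma_\sigma+\xi$. By convexity,
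$$\mathrm{dist}(Y,\mathcal P(\phi))\le\tfrac12\mathrm{dist}(2\sqrt n\gamma_\sigma,\mathcal P(\phi))+\tfrac12\mathrm{dist}(2\xi,\mathcal P(\phi))+o(A\sqrt d).$$
Draw $\sigma$ uniformly, so that $2\sqrt n\gamma_\sigma\preceq3A\Pi_jG$. If $c_3$ is small, (7) yields $\mathbf E\|\hat\gamma\|\le\frac12A\sqrt{d/n}$. Hence $\mathbf E\|\hat\gamma-\gamma_\sigma\|^2\ge A^2d/(4n)$. ∎

**Proof of Lemma 11:**

Put $m=d/\Delta^7$. From each of the $d$ columns, draw $\Delta$ edges to independent uniform rows. The *defect* of a set of columns is its number of edges minus the number of rows that they reach.

Exposing the edges one at a time, the probability that some set of $i\le2m$ columns has defect at least $2i$ is at most
$$\sum_{i\le2m}\binom di\binom{\Delta i}{2i}\Big(\frac{\Delta^2i}d\Big)^{2i}\le\sum_{i\le2m}\Big(\frac{e^3\Delta^6i}{4d}\Big)^i\le\sum_{i\ge1}\Big(\frac{e^3}{2\Delta}\Big)^i<1 .$$
Fix a graph in which there is no such set.

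Give each edge an independent random sign. Let each entry of $B=B_\Delta$ be $\Delta^{-1}$ times the sum of the signs of the corresponding edges. Clearly $\|B\theta\|_1\le\|\theta\|_1$.

For fixed $z\in\{-1,1\}^{d/\Delta}$, the coordinates of $B^Tz$ are independent averages of $\Delta$ signs. Thus $\mathbf E\exp(\Delta\|B^Tz\|^2/4)\le2^{d/2}$. The probability that $\|B^Tz\|^2>8d/\Delta$ for some $z$ is at most $2^{3d/2}e^{-2d}<1$. Fix signs for which this does not occur. The first inequality follows by duality.

For the second inequality, order the columns by decreasing $|\theta_k|$, and order the edges accordingly. Let $S$ consist of the first $m$ columns. Among the edges entering a row reached by $S$, call all but the first *late*. Let $W$ be the sum of $|\theta_k|$ over the late edges, where $k$ is the column of the edge. The first edges of these rows carry total weight at least $\Delta\sum_S|\theta_k|-W$, so
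$$\|B\theta\|_1\ge\sum_{k\in S}|\theta_k|-2W/\Delta .$$

The first $i\le m$ columns have at most $2i$ late edges. Each further block $S'$ of at most $m$ columns has at most $4m$, by the defect bound for $S\cup S'$. So for every $i$, the first $i$ columns have at most $6i$ late edges. Summation by parts gives $W\le6\|\theta\|_1$. ∎

**Proof of Lemma 12:**

A short set has fewer than $L+1$ elements. Its nonempty subsets are short, because $g+g'\le egg'$ for integers $g,g'\ge1$.

*(i)* Give each signed set $S$ the weight $e^{2L-2\ell(S)}$, which exceeds 1 when $S$ is short. Since $\sum_{g\ge1}2(eg)^{-2}<1/2$, summing the weights over the successive gaps shows that at most $4e^{2L}$ signed short sets have a given least element. In the same way, at most $8e^{2L}$ contain a given element.

The first count gives $\#\mathcal D_j\le4e^{2L}d$. The second gives the redundancy bound, because $\langle\theta,v\rangle^2\le\sum_{k\in S}\theta_k^2$ for a unit vector $v$ supported by $S$.

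Each row of a matrix $B_\Delta$ is implemented by one zero atom and one constraint. The constraint sets the coefficient of that atom equal to the corresponding coordinate of $\kappa B_\Delta\theta$. The number of rows is $\sum_\Delta d/\Delta<e^{-T}d$.

*(ii)* The dual unit ball of $\sqrt TJ_j^0$ is
$$\mathcal Z=\Big\{z:\ \sum_{k\in S}|z_k|\le\sqrt{T\,\#S}\ \text{ for all short }S\Big\}.$$
By concavity, any set $S$ of $m$ elements has $\ell(S)\le m\log(ed/m)$. Cutting it greedily from left to right splits it into at most $1+m\log(ed/m)/L$ short sets. For $z\in\mathcal Z$, Cauchy–Schwarz over these pieces gives
$$(z_m^*)^2\le\frac Tm+\frac TL\log\frac{ed}m\le A_j^2\log\frac{ed}m, \tag{12}$$
where we used $m\log(ed/m)\ge\log(ed)$.

Choose $z',z''\in\mathcal Z$ with $\langle z',\theta\rangle=\sqrt TJ^0_j(\theta)$ and $\langle z'',\delta\rangle=\sqrt TJ^0_j(\delta)$. Put
$$y=A_j\sqrt{\log(e/u)},\qquad S'=\{k:|z'_k|>y\},\qquad S''=\{k:|z''_k|>y\}.$$
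By (12), each of these sets has at most $ud$ elements. Define
$$z_k=\begin{cases}\mathrm{sign}(z'_k)(|z'_k|-y),&k\in S',\\ 0,&k\in S''\setminus S',\\ z''_k/4,&\text{otherwise.}\end{cases}$$

We check that $z\in\mathcal Z$. Let $S$ be short, with $m_1$ elements in $S'$ and $m_2$ elements outside $S'\cup S''$. Then
$$\sum_{k\in S}|z_k|\le\sqrt{Tm_1}-ym_1+\tfrac14\min\big(ym_2,\sqrt{Tm_2}\big)\le\sqrt{T(m_1+m_2)}.$$
For the last step, use the first term of the minimum if $m_2\le m_1$, and the second otherwise.

Next, $\|z-z'\|_\infty\le2y$. The vector $z-z''/4$ is supported by $S'\cup S''$ and bounded coordinatewise by $|z'|+|z''|$. So (12) gives $\|z-z''/4\|\le CA_ju^{1/4}\sqrt d$. It follows that
$$\sqrt TJ^0_j(\theta+\delta)\ge\langle z,\theta+\delta\rangle\ge\sqrt TJ^0_j(\theta)+\tfrac14\sqrt TJ^0_j(\delta)-2y\|\theta\|_1-CA_ju^{1/4}\sqrt d\,\|\delta\| .$$
This handles the first term of (8).

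For the other terms, the triangle inequality gives
$$\tfrac14\|B_\Delta\delta\|_1+\|B_\Delta\theta\|_1-\|B_\Delta(\theta+\delta)\|_1\le2\min\big(\|B_\Delta\theta\|_1,\|B_\Delta\delta\|_1\big).$$
By Lemma 11, the terms with $\Delta\le1/u$ sum to at most $C\log(e/u)\|\theta\|_1$. The remaining terms sum to at most $C\sqrt{ud}\,\|\delta\|$.

*(iii)* Here $\xi$ stands for $\Pi_j\xi$, and constants depend only on $a$, $C_0$ and the wavelet. We apply (6) at most $d+1$ times, so the exceptional probability is at most $n^{-2}$.

For each $m\le d$, apply (6) to the unit vectors with $m$ nonzero entries of equal modulus. There are at most $(2ed/m)^m$ of them. Since $\log n\le a^{-1}m\log(ed/m)$, we obtain
$$\xi_m^*\le C\sqrt{\log(ed/m)},\qquad m\le d. \tag{13}$$

Let $h=\lceil de^{-20T}\rceil$. Apply (6) to the normalized sums of $h$ disjointly supported elements of $\mathcal D_j$, if there are any. Their number is at most $(4e^{2L+1}d/h)^h\le e^{25Th}$. Also $\log n\le CTh$, because either $e^{20T}\ge\sqrt d$ or $h\ge\sqrt d$. Hence, for a constant $C_5$, there are no $h$ disjoint short sets that all satisfy
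$$\sum_{k\in S}|\xi_k|>C_5\sqrt{T\,\#S}.$$

Let $I$ be the union of a maximal disjoint family of such sets. Then $\#I\le(L+1)(h-1)\le de^{-19T}$. By maximality, $\xi1_{I^c}\in C_5\mathcal Z$, and so
$$\langle\xi1_{I^c},\theta\rangle\le C_5\sqrt TJ^0_j(\theta).$$

Let $\nu_m$ be the number of values of $\Delta$ in (8) with $m\le d/\Delta^7$. For $m\le de^{-19T}$,
$$\nu_m\ge\tfrac17\log_2\frac dm-\frac T{\log2}-8\ge\Big(\frac17-\frac1{19}\Big)\log_2\frac dm-8 .$$
So (13) gives $\xi_m^*\le C(1+\nu_m)$ for these $m$. By Lemma 11,
$$\langle\xi1_I,\theta\rangle\le C\sum_m(1+\nu_m)\theta_m^*\le C\|\theta\|_1+C\sum_\Delta\|B_\Delta\theta\|_1 .$$
Finally, $\|\theta\|_1\le\sqrt{L+1}\,J_j^0(\theta)\le\sqrt{2T}\,J^0_j(\theta)$. Adding the bounds on $I$ and $I^c$ proves the claim for large $\kappa$. ∎

**Proof of Theorem 2:**

Write $\gamma_j=\Pi_j\gamma$. Take $J(\gamma)=\sum_{j<j_2}J_j(\gamma_j)$ on the span of the levels $j<j_2$, with $\kappa$ as in Lemma 12(iii). Its size is given by Lemma 12(i).

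Define $j_*$ by $2^{j_*}\le(nL/T)^{1/(2s+1)}<2^{j_*+1}$. Then $2^{j_*}\ge n^a$. Let $\gamma^*$ be the partial sum of $\gamma_0$ over $j<\min(j_*,j_2)$ if $p\ge2$, and over $j<j_2$ if $p<2$. We have $\|\gamma^*-\gamma_0\|_\infty\le Cn^{-a(s-1/p)}$, so $\gamma^*\in\Gamma$. Also
$$\|\gamma^*-\gamma_0\|^2\le C\big(2^{-2sj_*}+2^{-2s'j_2}\big).$$

Put $\delta=\hat\gamma-\gamma^*$. The definition (2) gives
$$\mathrm{KL}(\gamma_0,\hat\gamma)\le\mathrm{KL}(\gamma_0,\gamma^*)+n^{-1/2}\sum_{j<j_2}Z_j,\qquad Z_j=\langle\xi,\delta_j\rangle+J_j(\gamma^*_j)-J_j(\gamma_j^*+\delta_j).$$
We work on the event that the conclusion of Lemma 12(iii) holds for all $j_*\le j<j_2$. The loss is bounded, so the complement contributes at most $C/n$ to the risk.

For $j<j_*$, Lemma 12(ii) gives $Z_j\le(\|\Pi_j\xi\|+CA_j2^{j/2})\|\delta_j\|$. Since $j_*\ge c\log n$, we have $\sum_{j<j_*}A_j^22^j\le C2^{j_*}T/L$.

Now let $j=j_*+i$ with $i\ge0$. If $p\ge2$, then $\gamma_j^*=0$ and $Z_j\le0$. If $p<2$, then $s>1/2$, and the coefficients of $\gamma^*_j$ have $l^1$ norm at most $R2^{j(1/2-s)}$. Lemma 12(ii) with $u=16^{-i}$ gives
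$$Z_j\le C\sqrt{T/L}\,\Big((1+i)2^{j(1/2-s)}+2^{(j_*-i)/2}\|\delta_j\|\Big).$$

Sum over $j$, apply Cauchy–Schwarz, and use (5) to absorb the factor $\|\delta\|$. This yields
$$\|\hat\gamma-\gamma_0\|^2\le C\Big(\|\gamma^*-\gamma_0\|^2+\frac1n\sum_{j<j_*}\|\Pi_j\xi\|^2+\frac{T2^{j_*}}{Ln}+\sqrt{\frac T{Ln}}\,2^{j_*(1/2-s)}\Big),$$
where the last term is needed only for $p<2$. Since $\mathbf E\|\Pi_j\xi\|^2\le C2^j$, the risk bound follows. The term $2^{-2s'j_1}$ is negligible because $s'>s/(2s+1)$.

For $\gamma_0=0$, repeat the argument for $p\ge2$ with $\gamma^*=0$ and with the least $j_*$ such that $2^{j_*}\ge n^a$. The risk is then at most $Cn^{a-1}\log n$. ∎

**Proof of Theorem 1:**

*(i)* Put $y=\log(2+TM/D)$. We choose a small constant $\tau\le\log2$ first, and then a large constant $\Lambda_0\ge1/\tau$. If $T/y\le\Lambda_0$, the last claim of Lemma 10 suffices. So assume $T>\Lambda_0y$. In particular, $T$ is large.

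Set $x=e^{a_0T}$. Then
$$x_0\le x\le n^{a_0},\qquad q\le De^{-T}\le D/x^2,\qquad M/D\le e^y\le x .$$
Let $U$ be the subspace given by Lemma 9. Put
$$A^2=\tau T/y\in[1,T],\qquad A'=(3+2C_1)A,\qquad v_m=A'(\phi_m-\Pi_U\phi_m).$$
If $\tau$ is small, then $\|v_m\|^2\le A'^2C_3^2/(a_0T)\le1/(4y)\le1$.

If $z\in\mathcal P(v)$, then $A'(z-\Pi_Uz)\in\mathcal P(\phi)$. Lemma 8 and the inequality $M\ge D$ therefore give
$$\mathbf E\,\mathrm{dist}^2(A'G,\mathcal P(\phi))\le A'^2\big(\dim U+4Me^{-2y}\big)\le CA^2D/T^2 .$$
The integer $d$ of Lemma 10 satisfies $d\ge cD/A^2\ge cD/T$. So the last bound is at most $CA^2d/T$.

By Lemma 6 and the ordering of Gaussian vectors, each term on the left of (7) is at most $\mathbf E\,\mathrm{dist}(A'G,\mathcal P(\phi))+1$. Hence (7) holds if $\Lambda_0$ is large. As $A^2\asymp\Lambda$, Lemma 10 completes the proof.

*(ii)* Choose $0<a<1/(2s+1)-\eta$, and put
$$D'=D\Lambda^{-1/(2s+1)},\qquad T'=\max(T,1),\qquad L=\min\Big(T',\ 1+\tfrac12\log\frac M{D'}\Big).$$
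Let $2^{j_2}$ be the largest power of two not exceeding $D'/40$. Apply Theorem 2 with parameters $L$, $T'$ and $j_2$. The penalty has at most $5e^2M/40\le M$ atoms and fewer than $e^{-T}D\le q+1$ constraints. It satisfies (3) by the choice of $a$.

Since $2^{-2sj_2}\asymp(\Lambda/n)^{2s/(2s+1)}$, it remains to check that $T'/L\le C\Lambda$. This is clear if $L=T'$. Otherwise put $t=TM/D$. Then $\Lambda M/D\ge1+t/\log(2+t)$, so
$$L\ge1+c\log(\Lambda M/D)\ge c'\log(2+t).$$
Thus $T'/L\le1+T/L\le C\Lambda$. ∎

**Proof of Theorem 3:**

Taking traces in the definition of redundancy shows that there are at most $rN\le n^2$ vectors $u_m$. If $\kappa\ge4C_2$, then (6) gives $2\xi\in\mathcal P(\phi)$ with probability at least $1-2n^{-4}$. We always have $\|\xi\|\le Cn$, so the second term in (7) tends to zero.

Put $A^2=\tau\log n/\log(1+r)$, with $\tau\le\log2$ small. If $A<1$, the last claim of Lemma 10 suffices. Otherwise take $d=2^j$ as in that lemma, and set
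$$v_m=3A\Pi_j\phi_m,\qquad w_m=\|\Pi_ju_m\|^2,\qquad t=\frac{\kappa^2\log(1+r)}{18\tau}\ge1 .$$
Then $\|v_m\|^2=w_m/(2t)$ and $\sum_mw_m\le rd$. Moreover $z\in\mathcal P(v)$ implies $3A\Pi_jz\in\mathcal P(\phi)$. Since $e^{-t/w}\le we^{-t}$ for $0<w\le1$, Lemma 8 gives
$$\mathbf E\,\mathrm{dist}^2(3A\Pi_jG,\mathcal P(\phi))\le36A^2d\,re^{-t}.$$
As $\tau\to0$, the factor $re^{-t}$ tends to zero uniformly in $r\ge1$. So (7) holds for small $\tau$, and the lower bound follows.

For the upper bound, use the construction of Theorem 2 with
$$j_2=j_1,\qquad T=\log n,\qquad L=1+\tfrac12\log_+\frac r{8e^2}\asymp\log(1+r).$$
No matrices appear in (8), so the penalty has the required form. If $r\le8e^2$, then $L=1$ and the penalty is generated by the wavelet basis, whose redundancy is 1. Otherwise the levels are orthogonal, so $\bigcup_j\mathcal D_j$ has redundancy at most $8e^{2L}=r$ by Lemma 12(i). ∎

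## References

[1] A. Barron and C. Sheu. Approximation of density functions by sequences of exponential families. *Ann. Statist.*, 19, 1991.

[2] P. C. Bellec. The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230, 2018.

[3] R. Berinde, A. Gilbert, P. Indyk, H. Karloff and M. Strauss. Combining geometry and combinatorics: a unified approach to sparse signal recovery. *Proc. 46th Allerton Conference*, 2008.

[4] K. Bertin, E. Le Pennec and V. Rivoirard. Adaptive Dantzig density estimation. *Ann. Inst. H. Poincaré Probab. Statist.*, 47, 2011.

[5] L. Birgé and P. Massart. From model selection to adaptive estimation. In *Festschrift for Lucien Le Cam*. Springer, 1997.

[6] T. T. Cai. Adaptive wavelet estimation: a block thresholding and oracle inequality approach. *Ann. Statist.*, 27, 1999.

[7] T. T. Cai. On information pooling, adaptability and superefficiency in nonparametric function estimation. *J. Multivariate Anal.*, 99, 2008.

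[8] D. Donoho, I. Johnstone, G. Kerkyacharian and D. Picard. Density estimation by wavelet thresholding. *Ann. Statist.*, 24, 1996.

[9] M. Elad, P. Milanfar and R. Rubinstein. Analysis versus synthesis in signal priors. *Inverse Problems*, 23, 2007.

[10] E. D. Gluskin. Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces. *Math. USSR Sb.*, 64, 1989.

[11] I. J. Good and R. A. Gaskins. Nonparametric roughness penalties for probability densities. *Biometrika*, 58, 1971.

[12] P. Hall, G. Kerkyacharian and D. Picard. Block threshold rules for curve estimation using kernel and wavelet methods. *Ann. Statist.*, 26, 1998.

[13] T. Hohage and P. Miller. Optimal convergence rates for sparsity promoting wavelet-regularization in Besov spaces. arXiv:1810.06316, 2018.

[14] W. B. Johnson and G. Schechtman. Embedding $l_p^m$ into $l_1^n$. *Acta Math.*, 149, 1982.

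[15] B. S. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR Ser. Mat.*, 41, 1977.

[16] O. Klopp and F. Noskov. Density estimation on compact manifolds under intrinsic spectral block variation. arXiv:2608.12637, 2026.

[17] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[18] J.-M. Loubes. Penalized maximum likelihood estimation with $l^1$ penalty. Manuscript, Université Montpellier 2.

[19] J.-M. Loubes and S. van de Geer. Adaptive estimation with soft thresholding penalties. *Statistica Neerlandica*, 56, 2002.

[20] Z. Šidák. Rectangular confidence regions for the means of multivariate normal distributions. *J. Amer. Statist. Assoc.*, 62, 1967.

[21] W. Su and E. Candès. SLOPE is adaptive to unknown sparsity and asymptotically minimax. *Ann. Statist.*, 44, 2016.

[22] M. Talagrand. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.*, 6, 1996.

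[23] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
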